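# Ridge Estimation of Two-Way Fixed Effect Regression: Deterministic Equivalents at Every Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Robin (2026) showed that the bias and variance of the ridge estimator of a two-way fixed effect regression on a sparse random network can be computed from the expected network when the penalties grow faster than $\ln m$, where $m$ is the number of nodes. We obtain deterministic equivalents at every positive penalty, for any bipartite network with independent links and with no condition on the degrees. The distributions of the estimated effects, of their biases and of their variances are given by a recursion on a Poisson tree. The error is at most of the order of the largest link probability plus $m^{-1/2}$, up to a logarithm that is absent when the average degree is bounded. We also determine when the expected network can still be used. In mean square no logarithm is needed. In operator norm, with bounded degrees, the exact threshold for the penalties is $\ln m/\ln\ln m$.

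## 1. Introduction

Consider the regression
$$y_{ij}=\mu_i+\phi_j+U_{ij},\qquad i\in\{1,\dots,n\},\quad j\in\{1,\dots,p\},$$
where the outcome is recorded only for the pairs $(i,j)$ that are linked in a random bipartite graph. As in Abowd, Kramarz and Margolis (1999), we speak of wages, workers and firms. A typical worker has few links, so individual effects cannot be estimated precisely. The question is whether the estimation errors, taken together, behave predictably when $m=n+p$ is large.

For least squares, Jochmans and Weidner (2019) relate precision to the connectivity of the graph. For shrinkage estimators on a given graph, Cheng, Ho and Schorfheide (2025) justify tuning by an unbiased risk estimate. The work closest to ours is He and Robin (2026), hereafter HR. Their Theorems 5.1 and 5.2 show, in a degree-corrected block model, that the bias vector and variance matrix of the ridge estimator are close to the ones computed from the expected network. Their bounds are multiples of $\sqrt{M\ln(m/\epsilon)}$, where $1/M$ is the smallest sum of an expected degree and a penalty and $\epsilon$ is the order of the failure probability. The multiples grow with the largest expected degree.

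On a sparse network, this theory needs penalties much larger than $\ln m$. Such penalties shrink the estimates to zero (Remark 1), and they are not the ones used in practice. In HR's simulations, cross-validation selects penalties between $0.7$ and $3$, whereas their theorems require $1/M>27$.

Our main result, Theorem 5.1, removes the restriction. From the link probabilities $p_{ij}$ we construct a deterministic probability law for each node. These laws describe the empirical distribution of the true and estimated effects, and that of the biases and variances, with an error of order at most
$$\Delta\max_{i,j}p_{ij}+\sqrt{\Delta/m},\qquad \Delta=1+\min\{\text{average expected degree},\ \ln m\}.$$
The constant depends only on the penalties, and polynomially so. We assume no block structure and no upper or lower bound on the degrees. In a sparse block model with fixed penalties and bounded degree corrections, expectations are correct up to $O(1/m)$ and the total error is $O(m^{-1/2})$.

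We then return to HR's own equivalents. We find the exact order of the error of their bias formula in the norm given by the ridge objective. We remove the logarithm from their bounds in mean square, and the largest degree from their bounds in operator norm. Finally, we give necessary and sufficient conditions for their variance formula to hold. These conditions show that, with fixed penalties and bounded degrees, in general no deterministic matrix approximates the variance matrix. This is why the equivalents in Theorem 5.1 are laws.

The tree recursion is a standard object. It is Gaussian belief propagation (Weiss and Freeman (2001)), and related distributional recursions were used for sparse linear systems by Montanari and Tse (2006). For graph sequences that converge locally, Bordenave and Lelarge (2010) prove convergence of resolvents by such a recursion. Their method would give a qualitative limit for a fixed sparse block model. Our contribution is the finite-sample rate and its uniformity over all expected networks, including those whose neighborhoods are far from being trees.

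The proof combines three existing ideas. The first is interpolation between a system and two independent halves (Guerra and Toninelli (2002); Bayati, Gamarnik and Tetali (2013)). The second is a covariance formula for Poisson functionals (see Last and Penrose (2011)). The third is the use of entropy to compare random walks started at adjacent nodes (Benjamini, Duminil-Copin, Kozma and Yadin (2015)).

Approximation by the expected network has also been studied elsewhere. HR build on Qin and Rohe (2013). Le, Levina and Vershynin (2017) obtain concentration without a logarithm for a regularized normalized Laplacian. Theorem 5.4 shows that the ridge variance behaves differently. Up to signs, the ridge bias is the equilibrium of a Friedkin–Johnsen opinion model, which Wang, Xing and Johansson (2024) compare with its expected-graph version. Related linear models are treated by Andreou and Olvera-Cravioto (2024), for directed block models with diverging degrees, and by Li and Lunde (2026), for degrees of at least logarithmic order.

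Section 2 presents the estimator and Section 3 the random graph. Section 4 defines the equivalents and studies the inverse of the regularized Laplacian. Section 5 contains the results on the regression. All proofs are collected in the Appendix.

## 2. The two-way fixed effect model

### 2.1. The ridge estimator and the bipartite graph

The letters $u,v,o,z$ denote nodes of either kind, and $e=\{i,j\}$ denotes a worker–firm pair. Let $\mathbf 1_v$ be the $v$th basis vector of $\mathbb R^m$ and let $x_e=\mathbf 1_i+\mathbf 1_j$. Pair $e$ is observed $d_e$ times, and $d_v=\sum_{e\ni v}d_e$ is the degree of $v$. With $\beta=(\mu^\top,\phi^\top)^\top$, the model is $Y=X\beta+U$, where $X$ has $d_e$ rows equal to $x_e^\top$.

Let $\lambda_v=\lambda_w>0$ for workers and $\lambda_v=\lambda_f>0$ for firms, and set
$$\Lambda=\operatorname{diag}(\lambda_v),\qquad L=X^\top X=\sum_e d_ex_ex_e^\top,\qquad H=\Lambda+L,\qquad G=H^{-1}.$$
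The ridge estimator is $\widehat\beta=GX^\top Y$. The two diagonal blocks of $G$ are HR's inverse regularized Laplacians. Write $\underline\lambda$ and $\overline\lambda$ for the smaller and the larger penalty, and put
$$\kappa=\max\{1,\overline\lambda\}/\underline\lambda\ge1,\qquad \tau=1+1/\underline\lambda\le2\kappa .$$
The number $\kappa$ is bounded both when the penalties are fixed and when they diverge at a common rate.

Throughout, $a\lesssim b$ means $a\le c_0\kappa^{c_1}b$ for absolute constants $c_0,c_1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell^1$ norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm.

The first lemma holds for every graph. Its third part bounds the total influence of the observations, and it is the reason we need no degree condition.

**Lemma 2.1.** *Let the $d_e$ be nonnegative real numbers and let $\bar d=m^{-1}\sum_vd_v$.*

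*(i) $G_{uv}\ge0$ if $u,v$ are of the same kind, and $G_{uv}\le0$ otherwise. Moreover $|G_{uv}|\le G_{vv}$ and $\sum_u|G_{vu}|\lambda_u=1$. In particular $\sum_u|G_{vu}|\le1/\underline\lambda\le\kappa$.*

*(ii) If all $d_e\le1$, then $(\lambda_v+d_v)^{-1}\le G_{vv}\le(\lambda_v+d_v/\tau)^{-1}$.*

*(iii) $\sum_ed_e\|Gx_e\|_1^2\le2\kappa^2m\,(1+\min\{\bar d,\ln m\})$.*

### 2.2. In-sample bias and variance

The effects $\beta_v$ are independent, with means $\beta_v^*$ and variances $\sigma_v^2\ge0$. Nonrandom effects are thus allowed. The residuals are iid with mean zero and variance $\sigma^2$. Effects, residuals and links are mutually independent. We choose the unit of measurement so that $\mathbb E\beta_v^2\le1$ for all $v$ and $\sigma\le1$. In HR, $\beta_v^*$ is constant within communities and $\sigma_v$ equals $\sigma_w$ or $\sigma_f$.

The estimation error is
$$\xi=\widehat\beta-\beta=G(X^\top U-\Lambda\beta).$$
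With $\Sigma=\operatorname{diag}(\sigma_v^2)$, its mean and variance given $X$ are
$$b=-G\Lambda\beta^*,\qquad V=G\Lambda\Sigma\Lambda G+\sigma^2(G-G\Lambda G).\tag{1}$$
HR's theorems concern the worker and firm blocks of $b$ and $V$. By Lemma 2.1(i),
$$|b_v|\le1,\qquad b_v^2+V_{vv}=\mathbb E(\xi_v^2\mid X)\le1+\kappa.\tag{2}$$

## 3. A random graph model

**Network.** The $d_e$ are independent Bernoulli variables with arbitrary probabilities $p_e$, not all zero. We set $p_{uv}=0$ for two nodes of the same kind. Define
$$\delta_v=\sum_{e\ni v}p_e,\qquad\delta_{\rm av}=\frac1m\sum_v\delta_v,\qquad p_{\max}=\max_ep_e,$$
$$\Delta=1+\min\{\delta_{\rm av},\ln m\},\qquad M=\max_v\frac1{\delta_v+\lambda_v}.$$

**Node types.** HR's block model is the special case $p_{ij}=\theta_jC(k_i,\ell_j)/n_{k_i}$. Here $k_i,\ell_j\in\{1,\dots,K\}$ are given types, $n_k$ counts the workers of type $k$, and the weights $\theta_j$ add up to one within each firm type.

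**Remark 1.** Comparing the ridge objective at $\widehat\beta$ and at $0$ gives $\underline\lambda\|\widehat\beta\|^2\le\|Y\|^2$. Hence $m^{-1}\mathbb E\|\widehat\beta\|^2\le5\delta_{\rm av}/(2\underline\lambda)$. If the average degree is bounded and the penalties diverge, the distribution of the estimates collapses to a point mass at zero.

## 4. Asymptotic theory for the network

### 4.1. Two deterministic equivalents

The first equivalent is HR's *expected network*. Replacing each $d_e$ by $p_e$ in $L,H,G,b,V$ gives $\mathfrak L,\mathfrak H,\mathfrak G,\mathfrak b,\mathfrak V$.

The second is the law of a *Poisson tree* $\mathcal T_v$ whose vertices are labelled by nodes. The root has label $v$. A vertex with label $u$ has, independently for each $z$, a Poisson$(p_{uz})$ number of children with label $z$. It carries the penalty $\lambda_u$ and an independent copy of $\beta_u$. Each edge carries one observation with an independent residual.

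Run the ridge regression on generations $0,\dots,r$ of $\mathcal T_v$. Let $\xi_v^{[r]}$ be the error at the root, let $b_v^{[r]}$ and $s_v^{[r]}$ be its mean and variance given the labelled tree, and let $g_v^{[r]}$ be the root entry of $G$. These variables satisfy
$$\begin{aligned}
g_v&=\Big(\lambda_v+\sum_c\frac1{1+g_c}\Big)^{-1},&\qquad
\xi_v&=g_v\Big(-\lambda_v\beta_v+\sum_c\frac{U_c-\xi_c}{1+g_c}\Big),\\
b_v&=-g_v\Big(\lambda_v\beta_v^*+\sum_c\frac{b_c}{1+g_c}\Big),&
s_v&=g_v^2\Big(\lambda_v^2\sigma_v^2+\sum_c\frac{\sigma^2+s_c}{(1+g_c)^2}\Big).
\end{aligned}\tag{3}$$
The sums run over the children $c$ of the root and are empty when $r=0$. The variables $(g_c,\xi_c,b_c,s_c)$ are computed at depth $r-1$ on the subtree of $c$.

**Lemma 4.1.** *The recursion (3) holds. As $r\to\infty$, $\xi_v^{[r]}$ converges in $L^2$ to a limit $\xi_v^\infty$, and*
$$\frac1m\sum_v\mathbb E\big(\xi_v^{[r]}-\xi_v^\infty\big)^2\lesssim\frac{\delta_{\rm av}}r .$$
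*Consequently $(b_v^{[r]},s_v^{[r]})$ converges in $L^1$ to the mean and variance $(b_v^\infty,s_v^\infty)$ of $\xi_v^\infty$ given the labelled tree.*

**Remark 2.** In the block model, with effects identically distributed within types, (3) is an iteration on only $2K$ laws. There is one law for each worker type, and one $\theta$-weighted mixture of firm laws for each firm type.

### 4.2. Bounds for the inverse Laplacian

The next theorem measures the error of the expected network in every direction, from above and from below. Define
$$M_e=\frac1{\delta_i+\lambda_w}+\frac1{\delta_j+\lambda_f}\le2M,\qquad\mathfrak N=\sum_ep_e(1-p_e)M_e\,x_ex_e^\top .$$

**Theorem 4.2.** *For all link probabilities and all positive penalties,*
$$\frac1{2\tau}\,\mathfrak G\mathfrak N\mathfrak G\ \preceq\ \mathbb E\big[(G-\mathfrak G)H(G-\mathfrak G)\big]=\mathbb EG-\mathfrak G\ \preceq\ 8\tau^2\,\mathfrak G\mathfrak N\mathfrak G .$$

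**Remark 3.** The difference $\mathbb EG-\mathfrak G$ is known as inversion bias. Our upper bound uses a leave-one-out argument, as do Dereziński, Liao, Dobriban and Mahoney (2021) and Mourtada and Rosasco (2022) for other random designs.

For the spectral norm we normalize by $\mathfrak H$ instead of the degree matrix, as in spectral sparsification (Spielman and Srivastava (2011)). Let $\rho=\min\{1,2\max_v\delta_v/\lambda_v\}$ and $h_B(x)=(1+x)\ln(1+x)-x$.

**Theorem 4.3.** *For every $t>0$, with probability at least $1-2m\exp\{-\rho\,h_B(t/\rho)/(2\tau M)\}$,*
$$\big\|\Lambda^{1/2}(G-\mathfrak G)\Lambda^{1/2}\big\|\le2t.\tag{4}$$
*For $\epsilon\in(0,1)$ and $t=\sqrt{6\tau M\ln(2m/\epsilon)}$, the bound (4) holds with probability at least $1-\epsilon$.*

## 5. The ridge regression

### 5.1. Distribution

We can now state the main result. In the pair $(\beta_v,\xi_v^\infty)$, the first coordinate is the effect at the root of $\mathcal T_v$.

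**Theorem 5.1.** *Let the link probabilities and the positive penalties be arbitrary.*

*(i) If $f_v\in C^2(\mathbb R^2)$ satisfy $\|\nabla f_v(0)\|\le1$ and $\sup\|\nabla^2f_v\|\le1$, then*
$$\frac1m\sum_v\Big|\mathbb Ef_v(\beta_v,\widehat\beta_v-\beta_v)-\mathbb Ef_v(\beta_v,\xi_v^\infty)\Big|\lesssim\Delta\,p_{\max}.$$

*(ii) If in addition $\sup\|\nabla f_v\|\le1$, then*
$$\operatorname{Var}\Big(\frac1m\sum_vf_v(\beta_v,\widehat\beta_v-\beta_v)\Big)\lesssim\frac\Delta m .$$

*(iii) If $\psi_v\in C^2(\mathbb R^2)$ have first and second partial derivatives bounded by one on $[-2,2]\times[-4\kappa,4\kappa]$, then*
$$\Big\|\frac1m\sum_v\psi_v(b_v,V_{vv})-\frac1m\sum_v\mathbb E\psi_v(b_v^\infty,s_v^\infty)\Big\|_{L^2}\lesssim\Delta\,p_{\max}+\sqrt{\frac\Delta m}.$$

**Remark 4.** Since the test functions may depend on the node, workers, firms and communities can be studied separately. The choice $\psi_v(b,s)=(b^2+s)/4$ gives the mean square error. For bounded $\kappa$, all three bounds vanish as $m\to\infty$ whenever $p_{\max}\ln m\to0$, whatever the degrees. If $p_{\max}$ decreases polynomially in $m$, the penalties may even tend to zero as a small power of $m$.

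**Remark 5.** If $\kappa$ and $\delta_{\rm av}$ are bounded and $p_{\max}=O(m^{-1/2})$, the total error is $O(m^{-1/2})$. This order cannot be improved in general, since it is already the error of the sample mean of the true effects. HR's simulation design, with Pareto weights of index two, has $p_{\max}$ of order $m^{-1/2}$. Its largest expected degree is of order $\sqrt m$, so their firm-side bounds diverge at polylogarithmic penalties.

### 5.2. Bias

We now turn to the accuracy of the expected network.

**Theorem 5.2.** *For all link probabilities and all positive penalties,*
$$\frac1{2\tau}\,\mathfrak b^\top\mathfrak N\mathfrak b\le\mathbb E\big[(b-\mathfrak b)^\top H(b-\mathfrak b)\big]\le8\tau^2\,\mathfrak b^\top\mathfrak N\mathfrak b,$$
*and*
$$\frac1m\mathbb E\|b-\mathfrak b\|^2\le4\tau^2M\min\Big\{\kappa,\frac{8\delta_{\rm av}}{\underline\lambda}\Big\}.$$
*On the event (4), $\|b-\mathfrak b\|\le2t\sqrt{\kappa m}$.*

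**Remark 6.** For bounded $\kappa$, the root mean square error is $O(\sqrt M)$. This is the rate in HR's Theorem 5.1 without its logarithm and without its factors in the largest degree. If the average degree is also bounded, the rate is $1/\underline\lambda$, against $\sqrt{\ln m/\underline\lambda}$ in HR.

### 5.3. Variance

Let
$$\eta=\frac1m\sum_v\frac{\delta_v}{(\delta_v+\lambda_v)^2}\le\min\Big\{M,\frac{\delta_{\rm av}}{\underline\lambda^2}\Big\}.$$

**Theorem 5.3.** *For all link probabilities and all positive penalties,*
$$\frac1m\mathbb E\|V-\mathfrak V\|_F^2\le400\,\kappa^2\tau^3\eta .$$
*On the event (4), $\|V-\mathfrak V\|\le10\kappa t$.*

For bounded $\kappa$, the second bound gives the rate in HR's Theorem 5.2 with no factor in the largest degree. Both bounds lead to exact thresholds. Below, "for all variances" means for every sequence $(\sigma,\sigma_w,\sigma_f)\in[0,1]^3$, with $\sigma_v=\sigma_w$ for workers and $\sigma_v=\sigma_f$ for firms.

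**Theorem 5.4.** *Consider a sequence of models with $m\to\infty$, $\kappa$ bounded and $p_{\max}\le1/2$.*

*(i) We have $m^{-1}\mathbb E\|V-\mathfrak V\|_F^2\to0$ for all variances if and only if $\eta\to0$. The condition remains necessary if $\mathfrak V$ is replaced by any other deterministic matrix.*

*(ii) Suppose that, for some constant $A$, we have $n\ge m/A$, $p_{\max}\le m^{-1/A}$ and $1/A\le\delta_v\le A$ for all $v$. Then $\|V-\mathfrak V\|\to0$ in probability for all variances if and only if*
$$\underline\lambda\,\frac{\ln\ln m}{\ln m}\to\infty .$$

### 5.4. Prediction

Draw new links and residuals, keeping the same effects. Given the estimation network, the expected sum of squared prediction errors is
$$SSE=\sum_ep_e\big\{\sigma^2+\mathbb E[(x_e^\top\xi)^2\mid X]\big\}.$$
Its tree equivalent is
$$SSE^\infty=\sigma^2\sum_ep_e+\sum_v\delta_v\,\mathbb E\big[(b_v^\infty)^2+s_v^\infty\big]+2\sum_{i,j}p_{ij}\,\mathbb Eb_i^\infty\,\mathbb Eb_j^\infty .$$

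**Corollary 5.5.** *In the block model, suppose that $\delta_v\le A$, $n_k\ge m/A$ and $\theta_j\le A/m$ for all $v,k,j$. Then, for a constant $c_A$ depending only on $A$,*
$$m^{-1}\|SSE-SSE^\infty\|_{L^2}\lesssim c_A\,m^{-1/2}.$$

**Remark 7.** The bound is uniform over any compact set of positive penalties. Minimizing $SSE^\infty$ over such a set therefore minimizes $\mathbb E\,SSE/m$ over it, up to $O(m^{-1/2})$. This gives a criterion for the choice of penalties, a question that HR leave open.

## 6. Conclusion

The errors of the ridge estimator have deterministic equivalents at every positive penalty. They are the laws generated by (3), and their accuracy is governed by the number of nodes and the largest link probability. The expected network is an adequate substitute for the variance, in mean square, exactly when $\eta\to0$. Like HR's theorems, our results concern the whole network with independent links. They do not cover selection of the largest component, dependent job mobility, or a zero penalty.

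## Appendix: Proofs

We write $\mathbb E_*$ for the expectation over effects and residuals with all graphs held fixed, and $\|\cdot\|_*$ for the corresponding $L^2$ norm.

In the *Poisson model*, the $d_e$ are independent Poisson$(p_e)$ variables. Its *$k$th enlargement* has $2^k$ copies of each node, with intensity $2^{-k}p_{ij}$ between any copy of $i$ and any copy of $j$. The copies of $v$ have penalty $\lambda_v$ and independent effects distributed as $\beta_v$. Enlargement leaves the expected degrees unchanged.

### A.1. Proof of Lemma 2.1

(i) Let $D$ and $\mathcal A$ be the degree and adjacency matrices on all $m$ nodes. Changing the sign of the firm coordinates turns $H$ into $\Lambda+D-\mathcal A$, whose inverse is
$$\Gamma=\sum_{k\ge0}\big[(\Lambda+D)^{-1}\mathcal A\big]^k(\Lambda+D)^{-1}.\tag{5}$$
This matrix has nonnegative entries, which gives the signs and shows that $\Gamma_{uv}=|G_{uv}|$. Since $D-\mathcal A$ annihilates constants, $\sum_u\Gamma_{vu}\lambda_u=1$. For $u\ne v$ we have $(\lambda_u+d_u)\Gamma_{uv}=\sum_zd_{uz}\Gamma_{zv}$, so the maximum of $u\mapsto\Gamma_{uv}$ can be attained only at $v$.

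(ii) We have $1/G_{vv}=\min\{y^\top Hy:y_v=1\}$. The choice $y=\mathbf 1_v$ gives the lower bound on $G_{vv}$. For the upper bound, every admissible $y$ satisfies
$$y^\top Hy\ge\lambda_v+\sum_{u\ne v}\big[d_{uv}(1+y_u)^2+\lambda_uy_u^2\big]\ge\lambda_v+\sum_{u\neq v}\frac{d_{uv}\lambda_u}{d_{uv}+\lambda_u}\ge\lambda_v+\frac{d_v}\tau .$$

(iii) By (i), $\|Gx_e\|_1\le2\kappa$, so the sum is at most $2\kappa^2m\bar d$.

For the logarithmic bound, let $d_e>0$. Then $|(Gx_e)_u|=|\Gamma_{iu}-\Gamma_{ju}|$. Both entries are positive if $u$ lies in the component of $e$, and both vanish otherwise. By Cauchy–Schwarz and the inequality $(a-a')^2/(a+a')\le\frac12(a-a')\ln(a/a')$,
$$\|Gx_e\|_1^2\le2\kappa\sum_u\frac{(\Gamma_{iu}-\Gamma_{ju})^2}{\Gamma_{iu}+\Gamma_{ju}}\le\kappa\sum_u(\Gamma_{iu}-\Gamma_{ju})\ln\frac{\Gamma_{iu}}{\Gamma_{ju}},$$
where $u$ ranges over that component.

Now fix $u$, work on its component, and put $h_z=\Gamma_{zu}$. Take the inner product of $(D-\mathcal A)h=\mathbf 1_u-\Lambda h$ with $\ln h$. Since $\sum_z\lambda_zh_z=1$, Jensen's inequality gives
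$$\sum_ed_e(h_i-h_j)\ln\frac{h_i}{h_j}=\sum_z\lambda_zh_z\ln\frac{h_u}{h_z}\le\ln\Big(h_u\sum_z\lambda_z\Big)\le\ln(\kappa m).$$
Summing over $u$ bounds the left side of (iii) by $\kappa m\ln(\kappa m)\le\kappa^2m(1+\ln m)$. ∎

### A.2. Proof of Lemma 4.1

**The recursion.** The error $\xi$ minimizes $\sum(U-x_e^\top y)^2+\sum_u\lambda_u(y_u+\beta_u)^2$ over $y$, where the first sum is over observations. On the subtree of a child $c$, the minimum given $y_c$ is $(y_c-\xi_c)^2/g_c$ plus a constant. Adding $(U_c-y_v-y_c)^2$ and minimizing over $y_c$ leaves $(U_c-\xi_c-y_v)^2/(1+g_c)$. Summing over $c$ and adding $\lambda_v(y_v+\beta_v)^2$ gives the first line of (3). The second line follows by independence given the tree.

**Truncation.** Fix a finite bipartite multigraph and a node $o$. Let $\xi^{[r]}$ be the error computed on the ball of radius $r$ around $o$. At nodes $u$ at distance less than $r$, the vectors $\xi$ and $\xi^{[r]}$ satisfy the same normal equation. Their difference $\zeta$ therefore satisfies
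$$\|\zeta_u\|_*\le\sum_z\frac{d_{uz}}{d_u+\lambda_u}\|\zeta_z\|_* .$$

Consider the walk that jumps from $u$ to $z$ with probability $d_{uz}/(d_u+\lambda_u)$ and is killed with the remaining probability. Let $\pi_r(o)$ be its probability of reaching distance $r$ when started at $o$. This number depends only on the ball. Iterating the last inequality and using (2) at distance $r$, we get
$$\|\xi_o-\xi_o^{[r]}\|_*\lesssim\pi_r(o).\tag{6}$$
By (5), the expected number of jumps is $\sum_u\Gamma_{ou}d_u$. Markov's inequality then yields
$$\frac1m\sum_o\pi_r(o)\le\frac{\kappa\bar d}r.\tag{7}$$

**Passage to the tree.** In the $k$th enlargement, explore the ball of radius $r$ around a copy of $v$. From an explored copy of $u$, draw a Poisson$(p_{uz})$ number of links with label $z$ and send each to a uniformly chosen copy of $z$. This reproduces generations $0,\dots,r$ of $\mathcal T_v$ unless some copy is met twice. Those generations are almost surely finite, so the probability of a repetition tends to zero as $k\to\infty$. The labelled ball thus converges to the truncated tree in total variation.

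It follows from (7) that $m^{-1}\sum_v\mathbb E\pi_r(\mathcal T_v)\le\kappa\delta_{\rm av}/r$, where $\pi_r(\mathcal T_v)$ refers to the root. Applying (6) to the tree cut at depth $r'>r$ gives
$$\frac1m\sum_v\mathbb E\big(\xi_v^{[r']}-\xi_v^{[r]}\big)^2\lesssim\frac{\delta_{\rm av}}r .$$
Each sequence is therefore Cauchy in $L^2$, and the lemma follows. ∎

### A.3. Proof of Theorem 5.1

With a view to (iii), we prove (i) and (ii) for effects and residuals with values in $\mathbb R^q$, with constants independent of $q$. Write $|\cdot|$ for the Euclidean norm. We assume $\mathbb E|\beta_v|^2\le1$, $\mathbb E|U|^2\le1$ and $\mathbb EU=0$, and we apply the estimator to each coordinate. The bound $\|\xi_v\|_*^2\le1+\kappa$ and the arguments of Section A.2 are unchanged.

We may assume $f_v(0)=0$. Put $F=\sum_vf_v(\beta_v,\xi_v)$. As the sign of each $f_v$ can be changed, (i) amounts to
$$\Big|\mathbb EF-\sum_v\mathbb Ef_v(\beta_v,\xi_v^\infty)\Big|\lesssim m\Delta p_{\max}.\tag{8}$$
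On every multigraph, $\|\nabla f_v(\beta_v,\xi_v)\|_*\lesssim1$ and $|\mathbb E_*F|\lesssim m$.

**Step 1: the influence of one pair.** Suppose we add $k$ observations on $e$, with residuals $U_1,\dots,U_k$. With $R=x_e^\top Gx_e\in[0,2\kappa]$, the Sherman–Morrison formula gives the updates
$$G\mapsto G-\frac{k\,Gx_ex_e^\top G}{1+kR},\qquad\xi\mapsto\xi+Gx_e\,\frac{U_1+\dots+U_k-k\,x_e^\top\xi}{1+kR}.\tag{9}$$
Let $y_e$ and $R_e$ be the values of $Gx_e$ and $R$ when $d_e$ is set to zero. They do not depend on $d_e$, and $Gx_e=y_e/(1+d_eR_e)$.

Suppose that the $d_e$ are independent counts with means $p_e$ and $\Pr(d_e=1)\ge p_e/3$. Then
$$\mathbb E\big[d_e\|Gx_e\|_1^2\big]\ge\frac{p_e\,\mathbb E\|y_e\|_1^2}{3(1+2\kappa)^2}.$$
Lemma 2.1(iii) and Jensen's inequality now give
$$\sum_ep_e\,\mathbb E\|Gx_e\|_1^2\le\sum_ep_e\,\mathbb E\|y_e\|_1^2\lesssim m\Delta.\tag{10}$$
This covers Bernoulli laws, Poisson laws with mean at most one, and their mixtures.

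**Step 2: from Bernoulli to Poisson links.** Give each $d_e$ the law $(1-t)\mathrm{Ber}_{p_e}+t\,\mathrm{Poi}_{p_e}$. Let $F_e(k)$ be the value of $\mathbb E_*F$ when $d_e$ is set to $k$. Then
$$\frac d{dt}\mathbb EF=\sum_e\mathbb E\sum_{k\ge0}\big[\mathrm{Poi}_{p_e}(k)-\mathrm{Ber}_{p_e}(k)\big]F_e(k).$$

Expand each $f_v$ to first order in (9), starting from $d_e=0$. The new residuals are centered and independent of the other variables. Hence
$$\Big|F_e(k)-F_e(0)-\frac{k\gamma_e}{1+kR_e}\Big|\lesssim k^2\|y_e\|^2$$
for a number $\gamma_e$ that does not depend on $k$ and satisfies $|\gamma_e|\lesssim\|y_e\|_1$. Since $R_e\le\|y_e\|_1$, we get
$$|F_e(k)-F_e(0)-k\gamma_e|\lesssim k^2\|y_e\|_1^2 .$$

The two laws have the same mean, so the affine part of $F_e$ contributes nothing. Moreover,
$$\sum_kk^2\,|\mathrm{Poi}_{p_e}(k)-\mathrm{Ber}_{p_e}(k)|=2p_e(1-\mathrm e^{-p_e})+p_e^2\le3p_e^2 .$$
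By (10), the derivative is $\lesssim m\Delta p_{\max}$ in absolute value. It is therefore enough to prove (8) in the Poisson model.

**Step 3: separating the two ends of a new link.** Consider any Poisson model with intensities at most one. A configuration $\omega$ consists of a graph, effects and residuals. Let $\omega'$ be a second configuration, with associated $G'$ and $\xi'$, and let $U$ be a fresh residual. Define
$$\Theta_u^\omega(J)=\sum_o\big[f_o(\beta_o,\xi_o+G_{ou}J)-f_o(\beta_o,\xi_o)\big],$$
$$\Phi_{uv}(\omega,\omega')=\Theta_u^\omega\Big(\frac{U-\xi_u-\xi'_v}{1+G_{uu}+G'_{vv}}\Big).$$
Let $D_{ij}F$ be the change in $F$ when one observation with residual $U$ is added on $\{i,j\}$. We claim that, if $\omega'$ is an independent copy of $\omega$,
$$\sum_{i,j}\big|\mathbb ED_{ij}F-\mathbb E\Phi_{ij}(\omega,\omega')-\mathbb E\Phi_{ji}(\omega,\omega')\big|\lesssim m\Delta.\tag{11}$$
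The sum is over all $np$ pairs, without weights.

*(a) Comparison with $\omega'=\omega$.* Put
$$J^*=\frac{U-\xi_i-\xi_j}{1+G_{ii}+G_{jj}+2G_{ij}},\qquad J=\frac{U-\xi_i-\xi_j}{1+G_{ii}+G_{jj}}.$$
Both denominators are at least one. By (9), the new observation moves $\xi_o$ by $(G_{oi}+G_{oj})J^*$. The Hessian bound gives
$$\big|D_{ij}F-\Theta_i^\omega(J^*)-\Theta_j^\omega(J^*)\big|\le|J^*|^2\sum_o|G_{oi}||G_{oj}|.$$
Also $|J^*-J|\le2|G_{ij}|\,|U-\xi_i-\xi_j|$. On the segment from $J$ to $J^*$, the gradient of $\Theta_u^\omega$ has norm at most
$$\sum_o|G_{ou}|\big(1+|\beta_o|+|\xi_o|+\kappa|U-\xi_i-\xi_j|\big).$$
Therefore, by Lemma 2.1(i),
$$\sum_{i,j}\mathbb E_*\big|D_{ij}F-\Phi_{ij}(\omega,\omega)-\Phi_{ji}(\omega,\omega)\big|\lesssim\sum_{i,j}\Big(|G_{ij}|+\sum_o|G_{oi}||G_{oj}|\Big)\lesssim m .$$

*(b) Interpolation between equal and independent configurations.* For $t\in[0,1]$, couple $\omega$ and $\omega'$ as follows. On pair $e$ they share a Poisson$(tp_e)$ number of observations, with the same residuals. Each also has an independent Poisson$((1-t)p_e)$ number of observations of its own. At each node, independently, the two effects are equal with probability $t$ and independent otherwise.

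Each configuration has the original law. The two are independent at $t=0$ and equal at $t=1$. For the rest of this step, $\mathbb E_*$ also conditions on which observations and effects are shared.

We have $|\mathbb E_*\Phi_{uv}|\lesssim1$ on all graphs, so we may differentiate the Poisson and Bernoulli weights term by term. This gives
$$\frac d{dt}\mathbb E\Phi_{uv}=\sum_ep_e\,\mathbb E\,\square_e\Phi_{uv}+\frac12\sum_z\mathbb E\,\square_z\Phi_{uv},\tag{12}$$
where each square is a mixed difference
$$\square\Phi=\Phi(\omega_1,\omega_1')-\Phi(\omega_1,\omega_0')-\Phi(\omega_0,\omega_1')+\Phi(\omega_0,\omega_0').$$
For $\square_e$, the pair $(\omega_0,\omega_0')$ is $(\omega,\omega')$, and $(\omega_1,\omega_1')$ results from adding the same new observation on $e$ to both. For $\square_z$, take two fresh independent copies $\beta_z^0,\beta_z^1$ of $\beta_z$. Then $(\omega_l,\omega_l')$ results from setting the effect at $z$ to $\beta_z^l$ in both.

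*(c) A bound on mixed differences.* Interpolate the array $(G,\beta,\xi)$ linearly between its values at $\omega_0$ and $\omega_1$, and write $\partial$ for the derivative along this path. Do the same for $(G',\beta',\xi')$ with a second parameter and derivative $\partial'$. Then $\square\Phi_{uv}$ is the integral of $\partial\partial'\Phi_{uv}$ over the unit square.

By convexity, the interpolated matrices are symmetric, with nonnegative diagonals and absolute row sums at most $\kappa$. The interpolated effects and errors have $\|\cdot\|_*\lesssim1$.

In the case of a pair, let $h_u=|(Gx_e)_u|$, evaluated at $\omega_0$. In the case of a node, let $h_u=\mathbb 1\{u=z\}+\lambda_z|G_{uz}|$. Define $h'$ in the same way from $\omega_0'$. By (9) in the first case, and by linearity of $\xi$ in $\beta$ in the second,
$$\sum_o|\partial G_{ou}|+\|\partial\beta_u\|_*+\|\partial\xi_u\|_*\lesssim h_u,$$
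and the same holds with primes.

Write $N=1+G_{uu}+G'_{vv}\ge1$ and $J=(U-\xi_u-\xi_v')/N$. Then
$$\partial J=-\frac{\partial\xi_u+J\,\partial G_{uu}}N,\qquad\partial'J=-\frac{\partial'\xi'_v+J\,\partial'G'_{vv}}N,$$
$$\partial\partial'J=-\frac{\partial J\,\partial'G'_{vv}+\partial'J\,\partial G_{uu}}N .$$
Consequently
$$\|J\|_*\lesssim1,\qquad\|\partial J\|_*\lesssim h_u,\qquad\|\partial'J\|_*\lesssim h'_v,\qquad\|\partial\partial'J\|_*\lesssim h_uh'_v .$$

Evaluate the derivatives of $f_o$ at $(\beta_o,\xi_o+G_{ou}J)$, where $\|\nabla f_o\|_*\lesssim1$. We have $\partial'\Phi_{uv}=\sum_oG_{ou}\nabla_\xi f_o\cdot\partial'J$, and so
$$\begin{aligned}|\partial\partial'\Phi_{uv}|\le{}&\sum_o|\nabla f_o|\big(|\partial G_{ou}||\partial'J|+|G_{ou}||\partial\partial'J|\big)\\&+\sum_o|G_{ou}||\partial'J|\big(|\partial\beta_o|+|\partial\xi_o|+|\partial G_{ou}||J|+|G_{ou}||\partial J|\big).\end{aligned}$$
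The matrices are constant under $\mathbb E_*$, so each term has two random factors. Cauchy–Schwarz gives
$$\mathbb E_*|\partial\partial'\Phi_{uv}|\lesssim h'_v\Big(h_u+\sum_o|G_{ou}|h_o\Big).$$
Summing over $u,v$ and integrating over the square,
$$\sum_{u,v}\mathbb E_*|\square\Phi_{uv}|\lesssim\|h\|_1\|h'\|_1 .$$

For a node, $\|h\|_1\le1+\kappa$. Hence (12), Cauchy–Schwarz and (10) give
$$\sum_{u,v}\Big|\frac d{dt}\mathbb E\Phi_{uv}\Big|\lesssim\sum_ep_e\,\mathbb E\big[\|Gx_e\|_1\|G'x_e\|_1\big]+m\lesssim m\Delta .$$
Integrating over $t$ and using (a) proves (11).

**Step 4: doubling the network.** Let $\Psi_k$ be the value of $\mathbb EF/(2^km)$ in the $k$th enlargement, where every copy of $v$ has test function $f_v$.

Take two copies $(v,a)$, $a=\pm1$, of each node. Give the pair $\{(i,a),(j,a')\}$ the intensity $p_{ij}(1+t\,aa')/2$. At $t=1$ we have two independent copies of the Poisson model, and at $t=0$ we have its first enlargement. For every $t$, the intensities are at most one and the average expected degree is $\delta_{\rm av}$. Differentiating the Poisson weights gives
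$$\frac d{dt}\mathbb EF=\frac12\sum_{i,j}p_{ij}\sum_{a,a'}aa'\,\mathbb ED_{(i,a),(j,a')}F .$$
By (11), applied to this model on $2m$ nodes, we may replace each $\mathbb EDF$ by the two corresponding terms $\mathbb E\Phi(\omega,\omega')$. The total cost is $\lesssim m\Delta p_{\max}$.

The replacement terms cancel exactly. Indeed, since $\omega'$ is independent of $\omega$, the number $\mathbb E\Phi_{uv}(\omega,\omega')$ depends on $v$ only through the law of $(G'_{vv},\xi'_v)$. Reversing all signs preserves the model, so this law is the same for the two copies of a node. Thus $\mathbb E\Phi_{(i,a),(j,a')}$ does not depend on $a'$, and $\mathbb E\Phi_{(j,a'),(i,a)}$ does not depend on $a$. Both vanish when summed against $aa'$.

We conclude that $|\Psi_0-\Psi_1|\lesssim\Delta p_{\max}$. The $k$th enlargement has largest intensity $2^{-k}p_{\max}$, and its value of $\Delta$ is at most $(k+1)\Delta$. The same argument applied to it gives
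$$|\Psi_k-\Psi_{k+1}|\lesssim(k+1)2^{-k}\Delta p_{\max}.$$
Hence $\Psi_k$ converges, and $|\Psi_0-\lim_k\Psi_k|\lesssim\Delta p_{\max}$.

**Step 5: the limit.** Replace each error by the one computed on the ball of radius $r$ around its node. By (6) and (7), this changes $\Psi_k$ by $\lesssim\delta_{\rm av}/r$, uniformly in $k$.

The quantity $\mathbb E_*f_v(\beta_v,\xi_v^{[r]})$ is a bounded function of the labelled ball, and the ball converges in total variation by Section A.2. Letting $k\to\infty$ and then $r\to\infty$, Lemma 4.1 gives
$$\lim_k\Psi_k=\frac1m\sum_v\mathbb Ef_v(\beta_v,\xi_v^\infty).$$
This proves (8), and with it (i).

**Step 6: proof of (ii).** Return to Bernoulli links. For a function $F$ of independent variables, the Efron–Stein inequality states that $\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2$ whenever $F_l$ does not depend on the $l$th variable (Boucheron, Lugosi and Massart (2013), Theorem 3.1). We take the variables to be the effects and the pairs $(d_e,U_e)$.

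Setting $\beta_z$ to zero changes $F$ by at most $(1+\kappa)|\beta_z|$. By (9), setting $d_e$ to zero changes $F$ by at most $d_e\|y_e\|_1|U_e-x_e^\top\xi|$, where $\xi$ is computed without $e$. Therefore, by (10),
$$\operatorname{Var}F\lesssim m+\sum_ep_e\,\mathbb E\|y_e\|_1^2\lesssim m\Delta .$$

**Step 7: proof of (iii).** We may assume $\psi_v(0,0)=0$. Fix a smooth function $\chi$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. By (2), we may replace $\psi_v(b,s)$ by $\psi_v(b,s)\chi(b)\chi(s/(2\kappa))$.

Take $q$ independent replications of the effects and residuals on the same graph. Form the vectors in $\mathbb R^{q+1}$
$$\Big(\beta_v^*,\frac{\beta_v^1-\beta_v^*}{\sqrt q},\dots,\frac{\beta_v^q-\beta_v^*}{\sqrt q}\Big),\qquad\Big(0,\frac{U^1}{\sqrt q},\dots,\frac{U^q}{\sqrt q}\Big).$$
Their second moments are at most one. The associated error at $v$ has first coordinate $b_v$ and remaining coordinates $(\xi_v^l-b_v)/\sqrt q$.

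The function $(x_0,\dots,x_q)\mapsto\psi_v(x_0,\sum_{l\ge1}x_l^2)$ has gradient and Hessian $\lesssim1$, uniformly in $q$, because $\sum_{l\ge1}x_l^2\le4\kappa$ on its support. After rescaling, we may apply (i) and (ii) to it.

Now let $q\to\infty$. By the conditional law of large numbers, the sum of squares tends to $V_{vv}$ on the graph and to $s_v^\infty$ on the tree. Bounded convergence gives (iii). ∎

### A.4. Proof of Theorem 4.2

The equality follows by expanding the product and using $\mathbb EH=\mathfrak H$. Fix $y\in\mathbb R^m$ and put
$$h=\mathfrak Gy,\qquad a_e=x_e^\top h,\qquad\zeta=(L-\mathfrak L)h=\sum_e(d_e-p_e)a_ex_e .$$
Then $G\zeta=h-Gy$. The quantity to be bounded is
$$Q=\mathbb E\big[(Gy-h)^\top H(Gy-h)\big]=\mathbb E\,\zeta^\top G\zeta,$$
and $y^\top\mathfrak G\mathfrak N\mathfrak Gy=\sum_ep_e(1-p_e)M_ea_e^2$.

**Upper bound.** For a given $e$, let $G^0$ and $G^1$ be the values of $G$ at $d_e=0$ and $d_e=1$, and let $R_e=x_e^\top G^0x_e$. Since $G^0-G^1=G^0x_ex_e^\top G^1$,
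$$\begin{aligned}Q&=\sum_ea_e\,\mathbb E\big[(d_e-p_e)x_e^\top(h-Gy)\big]=\sum_ep_e(1-p_e)a_e\,\mathbb E\big[R_e\,x_e^\top G^1y\big]\\&=\sum_ep_e(1-p_e)a_e^2\,\mathbb ER_e+\sum_e(1-p_e)a_e\,\mathbb E\big[d_eR_e\,x_e^\top(Gy-h)\big].\end{aligned}$$
By Young's inequality and $L\preceq H$, the last sum is at most $\frac12\sum_ep_e(1-p_e)a_e^2\,\mathbb ER_e^2+\frac12Q$. As $2+R_e\le2\tau$, we obtain
$$Q\le2\tau\sum_ep_e(1-p_e)a_e^2\,\mathbb ER_e .$$

By Lemma 2.1(i), $R_e\le G^0_{ii}+G^0_{jj}$. For $v\in e$ with $\delta_v>0$, Lemma 2.1(ii) and $\tau\lambda_v\ge1$ give
$$\mathbb EG^0_{vv}\le\tau\,\mathbb E\frac1{1+d_v-d_e}=\tau\int_0^1\mathbb E(1-t)^{d_v-d_e}\,dt\le\tau\int_0^1\mathrm e^{-t(\delta_v-1)}dt\le\frac{3\tau}{\delta_v}.$$
Also $G^0_{vv}\le1/\lambda_v$, so $(\delta_v+\lambda_v)\,\mathbb EG^0_{vv}\le4\tau$. Thus $\mathbb ER_e\le4\tau M_e$, which proves the upper bound.

**Lower bound.** Since $L\preceq2\operatorname{diag}(d_v)$, we have $Q\ge\sum_v\mathbb E[\zeta_v^2/(\lambda_v+2d_v)]$. By independence,
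$$\mathbb E\zeta_v^2=\sum_{e\ni v}p_e(1-p_e)a_e^2,\qquad\mathbb E\big[\zeta_v^2(d_v-\delta_v)\big]=\sum_{e\ni v}p_e(1-p_e)(1-2p_e)a_e^2\le\mathbb E\zeta_v^2 .$$
When $\mathbb E\zeta_v^2>0$, Cauchy–Schwarz gives
$$\mathbb E\frac{\zeta_v^2}{\lambda_v+2d_v}\ge\frac{(\mathbb E\zeta_v^2)^2}{\mathbb E[\zeta_v^2(\lambda_v+2d_v)]}\ge\frac{\mathbb E\zeta_v^2}{\lambda_v+2\delta_v+2}\ge\frac{\mathbb E\zeta_v^2}{2\tau(\delta_v+\lambda_v)}.$$
Summing over $v$ completes the proof. ∎

### A.5. Proof of Theorem 4.3

Put $S=\Lambda^{1/2}G\Lambda^{1/2}$ and $\mathfrak S=\Lambda^{1/2}\mathfrak G\Lambda^{1/2}$. Both lie between $0$ and $I$, so (4) is automatic for $t\ge1/2$. Let $t<1/2$.

We use the matrix Bennett inequality (Tropp (2012), Theorem 6.1). If $Z$ is a sum of independent centered symmetric $m\times m$ matrices, each of norm at most $R$, and $\|\mathbb EZ^2\|\le\nu$, then
$$\Pr(\|Z\|\ge t)\le2m\exp\{-\nu R^{-2}h_B(Rt/\nu)\}.$$

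Take $Z=\sum_e(d_e-p_e)\mathfrak G^{1/2}x_ex_e^\top\mathfrak G^{1/2}$. Lemma 2.1, applied with the weights $p_e$, gives
$$x_e^\top\mathfrak Gx_e\le\mathfrak G_{ii}+\mathfrak G_{jj}\le\tau M_e.\tag{13}$$
Also $\mathfrak L\preceq\rho\,\mathfrak H$, because $\mathfrak L\preceq2\operatorname{diag}(\delta_v)$. We may thus take $R=2\tau M$ and $\nu=\rho R$.

On the event $\|Z\|\le t$, the inequality $\Lambda\preceq\mathfrak H$ gives
$$\|S-\mathfrak S\|\le\|\mathfrak H^{1/2}(G-\mathfrak G)\mathfrak H^{1/2}\|=\|(I+Z)^{-1}-I\|\le2t .$$
The last assertion follows from $\rho\,h_B(t/\rho)\ge t^2/(2\rho+2t/3)\ge t^2/3$. ∎

### A.6. Proofs of Theorems 5.2 and 5.3

**Bias.** The two-sided bound is Theorem 4.2 evaluated at the vector $\Lambda\beta^*$. Let $T=\Lambda^{-1/2}\mathfrak L\Lambda^{-1/2}$ and $y=\Lambda^{1/2}\beta^*$. Then
$$\mathfrak b^\top\mathfrak L\mathfrak b=y^\top T(I+T)^{-2}y\le\min\{\|y\|^2/4,\ y^\top Ty\}\le m\min\{\overline\lambda/4,\ 2\delta_{\rm av}\}.$$
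The mean square bound follows from $\mathfrak N\preceq2M\mathfrak L$ and $H\succeq\underline\lambda I$. The bound on the event (4) follows from $b-\mathfrak b=-\Lambda^{-1/2}(S-\mathfrak S)y$.

**Variance.** By (1),
$$V=\Lambda^{-1/2}\big[S\Lambda\Sigma S+\sigma^2(S-S^2)\big]\Lambda^{-1/2}.$$
Since $S$ and $\mathfrak S$ are contractions, $\|V-\mathfrak V\|\le5\kappa\|S-\mathfrak S\|$, in both the spectral and the Frobenius norm. This proves the bound on the event (4).

Finally, use $\Lambda\preceq H$, Theorem 4.2, $\mathfrak G\Lambda\mathfrak G\preceq\mathfrak G$ and (13), in this order:
$$\mathbb E\|S-\mathfrak S\|_F^2\le8\tau^2\sum_ep_eM_e\,x_e^\top\mathfrak G\Lambda\mathfrak Gx_e\le8\tau^3\sum_ep_eM_e^2\le16\tau^3m\eta .$$
This proves the Frobenius bound. ∎

### A.7. Proof of Theorem 5.4

(i) Sufficiency follows from Theorem 5.3. For necessity, pass to a subsequence on which $\eta$ is bounded away from zero. We have $\underline\lambda\ge1/\kappa$ and
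$$\frac{\delta_v}{(\delta_v+\lambda_v)^2}\le\min\Big\{\frac1{4\lambda_v},\ \frac1{\delta_v},\ \frac{\delta_v}{\lambda_v^2}\Big\}.$$
Hence both penalties, and the expected degrees of a positive fraction of the nodes, stay in a compact subset of $(0,\infty)$. For these nodes, $\Pr(d_v=0)\in[\mathrm e^{-2\delta_v},\mathrm e^{-\delta_v}]$ is bounded away from zero and one.

Choose $\sigma^2=\min\{1,\underline\lambda\}$ and $\sigma_v^2=\sigma^2/\lambda_v$. Then $V=\sigma^2G$ by (1). By Lemma 2.1(ii), $G_{vv}=1/\lambda_v$ when $d_v=0$, and $G_{vv}\le1/(\lambda_v+1/\tau)$ otherwise. So $\operatorname{Var}(V_{vv})$ is bounded away from zero for a positive fraction of the nodes. For any deterministic matrix $V_0$ we have $\mathbb E\|V-V_0\|_F^2\ge\sum_v\operatorname{Var}(V_{vv})$, which proves necessity.

(ii) We have $\rho\le2A/\underline\lambda$, $M\le1/\underline\lambda$ and $h_B(x)\ge x\ln(x/\mathrm e)$. For fixed $t>0$ and large $\underline\lambda$, the exponent in Theorem 4.3 is therefore at least
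$$\frac{t\underline\lambda}{2\tau}\ln\frac{t\underline\lambda}{2\mathrm eA}.$$
Under the stated condition, its ratio to $\ln m$ tends to infinity. Theorem 5.3 then gives sufficiency.

For necessity, let $k=\lfloor\ln m/(2\ln\ln m)\rfloor$. Uniformly over workers,
$$\Pr(d_i=k)\ge\mathrm e^{-2A}\frac{(\delta_i-kp_{\max})^k}{k!}=m^{-1/2+o(1)}.$$
Worker degrees are independent, so with probability tending to one some worker $i$ has degree $k$. Choose $\sigma_w=1$ and $\sigma=\sigma_f=0$. For that worker, Lemma 2.1 gives
$$V_{ii}=\sum_{u\text{ worker}}(\lambda_wG_{iu})^2\le\lambda_wG_{ii}\le\frac{\lambda_w}{\lambda_w+k/\tau},\qquad\mathfrak V_{ii}\ge\Big(\frac{\lambda_w}{\lambda_w+A}\Big)^2 .$$

If the condition fails, there is a subsequence on which $\lambda_w=O(k)$ and $\lambda_w$ is either bounded or divergent. In the bounded case, $V_{ii}\to0$ while $\mathfrak V_{ii}$ stays away from zero. In the divergent case, $\mathfrak V_{ii}\ge1-o(1)$ while $V_{ii}$ stays below a constant less than one. In neither case does $\|V-\mathfrak V\|$ tend to zero in probability. ∎

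### A.8. Proof of Corollary 5.5

The assumptions give $\Delta\le1+A$ and $p_{ij}\le\delta_i\theta_j\le A^2/m$. Let
$$\bar b_{w,k}=\frac1{n_k}\sum_{i:k_i=k}b_i,\qquad\bar b_{f,\ell}=\sum_{j:\ell_j=\ell}\theta_jb_j .$$
Expanding the square in $SSE$ gives
$$SSE=\sigma^2\sum_ep_e+\sum_v\delta_v(b_v^2+V_{vv})+2\sum_{k,\ell}C(k,\ell)\,\bar b_{w,k}\bar b_{f,\ell}+2\sum_{i,j}p_{ij}V_{ij}.$$
By (1) and Lemma 2.1(i), the absolute row sums of $V$ are $\lesssim1$. The last term is therefore $\lesssim A^2$ in absolute value.

Theorem 5.1(iii) applies to the second term divided by $m$, and to each $\bar b_{w,k}$ and $\bar b_{f,\ell}$. In each case the $L^2$ distance to the tree equivalent is $\lesssim c_Am^{-1/2}$. The type averages and their equivalents are bounded by one, and $\sum_{k,\ell}C(k,\ell)\le Am/2$. Adding the errors proves the corollary. ∎
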